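# Spectral shrinkage in mini-batch gradient descent with random reshuffling: majorization inequalities for arbitrary data

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares regression, the mean iterate of mini-batch gradient descent with random reshuffling is governed by a cross-covariance matrix $Z$, which replaces the sample covariance matrix $W$ of full-batch gradient descent. Lok, Sonthalia and Rebrova found that batching shrinks the spectrum, asymptotically in fixed dimension and numerically for two Gaussian mini-batches. We ask whether this happens for every dataset. We prove that if each mini-batch step is non-expansive, then the eigenvalues of $Z$ are weakly majorized by those of $W$, for any data and any number of mini-batches. This range of step sizes cannot be enlarged uniformly in the number of mini-batches. Small eigenvalues may nevertheless grow. We show that the stronger weak log-majorization, and hence $\det Z\le\det W$, holds in the same range for two mini-batches. It holds for any number of mini-batches under a dimension-free smallness condition on the mini-batch step. The first inequality is valid for every ordering of the mini-batches after symmetrization. The second can fail for a fixed ordering at arbitrarily small step sizes.

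## 1 Introduction

Large models are usually trained by splitting the data into *mini-batches* and taking one gradient step on each. Under *random reshuffling*, every epoch visits the mini-batches once in a fresh random order. The steps within an epoch are therefore dependent, and even the average trajectory differs from that of full-batch gradient descent.

For least squares, Lok, Sonthalia and Rebrova [LSR24] described this difference exactly. The mean iterate evolves like full-batch gradient descent with the sample covariance $W$ replaced by a matrix $Z$, a non-commutative polynomial in the mini-batch covariances. They showed that $Z$ has a shrunken spectrum when the sample size tends to infinity in fixed dimension, a limit in which all of these matrices commute. In the proportional regime, they observed the same effect numerically for two Gaussian mini-batches.

In this paper, we ask whether shrinkage requires random data at all. *Does batching shrink the spectrum of every dataset, and in what sense?* The obvious formulation, $\lambda_i(Z)\le\lambda_i(W)$ for all $i$, already fails for two data points. We show that the right notion is majorization.

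**Contributions.** Our results are non-asymptotic and make no assumption on how the data were generated.

- **Shrinkage of partial sums.** If every mini-batch step is non-expansive, then for each $m$ the sum of the $m$ largest eigenvalues of $Z$ is at most that of $W$ (Theorem 3.1). The step size condition is sharp when the number of mini-batches is unrestricted. We also find a sharp threshold above which eigenvalues shrink individually (Proposition 3.3).

- **Shrinkage of partial products.** The same comparison holds for products of eigenvalues, provided that there are two mini-batches or that the mini-batch step satisfies a dimension-free smallness condition (Theorem 3.5). Unlike the first inequality, this one depends on the randomness of the order: it fails for a fixed order at arbitrarily small step sizes (Proposition 3.6).

- **Effects of batching.** Under the conditions of the product inequality, and when full-batch gradient descent is stable, the mean iterate uses no more degrees of freedom than full-batch gradient descent in a weighted average over epochs (Corollary 3.7). We also prove shrinkage in the Gaussian proportional regime, for any fixed number of mini-batches and stable mini-batch steps (Corollary 3.8).

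### 1.1 Related works

**The mean iterate.** Expansions of the mean iterate in the step size have been used to describe the implicit regularization of random reshuffling [SDBD21, Ben23]. The closest work to ours is [LSR24], whose model and notation we use. To our knowledge, no majorization relation between $Z$ and $W$ was known.

**Sampling with and without replacement.** A line of work beginning with [RR12] compares the norm of the mean epoch matrix with its with-replacement counterpart. The conjectured inequality is false in general [LL20, DeS20]. A small-step version posed in [YSJ21] was proved in [Pen26], and extended in [LiuX26] to the optimal order $B^{-1/2}$ of the step size for $B$ mini-batches. When the steps are orthogonal projections, the eigenvalues of the mean epoch matrix exceed $-1/3$ [SLY20]. Convergence rates for smooth convex losses are available throughout the stable range of step sizes [LiuZ26]. These results concern extreme eigenvalues or worst-case rates, whereas we compare the entire spectrum with the full-batch one.

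**Matrix analysis.** We write an epoch as a triangular solve with the Gram matrix, a classical device for Kaczmarz's method [BE79]. Moments of the triangular part under a random order were used in [OZ17]. One step in the proof of Theorem 3.1 is a case of the subadditivity inequality of Ando and Zhan [AZ99] (see also [BU07]), which we reprove in the form that we need. Our proof of the product inequality uses a different argument, as Proposition 3.6 shows it must.

## 2 Model

Let $X\in\mathbb R^{n\times p}$ be a nonzero data matrix and $y\in\mathbb R^n$ a response vector. Partition the rows into $B$ mini-batches $(X_b,y_b)$ of equal size, and let

$$W_b:=\frac Bn X_b^\top X_b,\qquad W:=\frac1nX^\top X=\frac1B\sum_{b=1}^BW_b .$$

Each epoch draws an independent uniform permutation $\tau\in S_B$ and, with step size $\alpha>0$, performs the updates

$$\beta\leftarrow\beta-\frac{B\alpha}{n}X_b^\top(X_b\beta-y_b),\qquad b=\tau(1),\dots,\tau(B).$$

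The *mean iterate* $\bar\beta_k$ is the expectation, over the permutations, of the parameter after $k$ epochs from a fixed $\beta_0$.

The linear part of an epoch is $\Phi_\tau:=(I-\alpha W_{\tau(B)})\cdots(I-\alpha W_{\tau(1)})$. Let $\Pi_b$ be the expected product of the factors applied before mini-batch $b$. The cross-covariance matrix of [LSR24] is $Z:=\frac1B\sum_b\Pi_bW_b$. Reversing an order transposes the product, so $\Pi_b$ and $\mathbb E\,\Phi_\tau$ are symmetric. Telescoping the product then gives

$$I-B\alpha Z=\mathbb E\,\Phi_\tau. \tag{2.1}$$

Under the linear scaling rule, an epoch is compared with one full-batch step of size $B\alpha$, whose linear part is $I-B\alpha W$.

Our conditions involve the normalized mini-batch and full-batch step sizes

$$\rho:=\alpha\max_b\|W_b\|,\qquad L:=B\alpha\|W\|,$$

which satisfy $\rho\le L\le B\rho$. All mini-batch steps are non-expansive exactly when $\rho\le2$. The full-batch step is non-expansive exactly when $L\le2$.

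Write $\operatorname{Sym}A:=(A+A^\top)/2$. For any distribution $\mu$ on $S_B$, define $Z_\mu$ by $I-B\alpha Z_\mu=\mathbb E_{\tau\sim\mu}\operatorname{Sym}\Phi_\tau$. The uniform distribution gives $Z$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Outline.** Sections 3.1 and 3.2 state the inequalities for sums and products of eigenvalues, and Section 3.3 derives their consequences. The proofs of the main results are in the appendices.

## 3 Analysis of spectral shrinkage

### 3.1 Sums of eigenvalues

Our first result holds whenever the mini-batch steps are non-expansive, including step sizes at which full-batch gradient descent diverges.

**Theorem 3.1.** *Suppose that $\rho\le2$. Then $Z\succeq0$ and*

$$\sum_{i=1}^m\lambda_i(Z)\le\sum_{i=1}^m\lambda_i(W),\qquad m=1,\dots,p. \tag{3.1}$$

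*Moreover,*

$$\operatorname{Tr}W-\operatorname{Tr}Z\ \ge\ \frac{2-\rho}{2+L}\cdot\frac{\alpha}{2B}\sum_{a\ne b}\operatorname{Tr}(W_aW_b). \tag{3.2}$$

*The same statements hold for $Z_\mu$, for every distribution $\mu$.*

The proof is given in Appendix A.2. By standard properties of weak majorization [Bha97, Chapters II and IV], $Z$ is no larger than $W$ in every unitarily invariant norm. Also, $\operatorname{Tr}f(Z)\le\operatorname{Tr}f(W)$ for every increasing convex $f$ on $[0,\infty)$.

For $\rho<2$, (3.2) shows that the trace strictly decreases unless $X_aX_b^\top=0$ for all $a\ne b$, in which case $Z=W$. The bound is exact to first order in $\alpha$, since $Z=W-\frac{\alpha}{2B}\sum_{a\ne b}W_aW_b+O(\alpha^2)$.

**Remark 3.2 (Large step sizes).** The constant $2$ cannot be increased. If $p=1$, every $W_b=1$, and $B$ is odd, then $\rho=\alpha$ and $B\alpha Z=1+(\alpha-1)^B$. For any $\alpha>2$, this exceeds $B\alpha W=B\alpha$ once $B$ is large.

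Sufficiently large eigenvalues also shrink one at a time.

**Proposition 3.3.** *If $\rho<2$, then for every $i$,*

$$\lambda_i(Z)\le\frac{\lambda_i(W)}{1+\frac12\big(B\alpha\lambda_i(W)-\rho\big)}.$$

*In particular, $\lambda_i(Z)<\lambda_i(W)$ whenever $\lambda_i(W)>\frac1B\max_b\|W_b\|$.*

The proof is given in Appendix A.1. The following example shows that the threshold is sharp.

**Example 3.4 (Two data points).** Let $n=p=B=2$, and let the rows of $X$ be unit vectors with inner product $c\in(0,1)$. Then $W$ has eigenvalues $\frac12(1\pm c)$, and $Z$ has eigenvalues

$$\tfrac12(1\pm c)\big(1\mp\tfrac12\alpha c\big).$$

For every $\alpha\in(0,2]$, the smaller eigenvalue increases. As $c\to0$, this eigenvalue approaches the threshold $\frac12$ in Proposition 3.3.

### 3.2 Products of eigenvalues

Partial sums are insensitive to small eigenvalues, which determine the late stages of training. Our main result shows that the relative growth of small eigenvalues is offset by the relative shrinkage of larger ones.

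**Theorem 3.5.** *There is an absolute constant $c_0>0$ with the following property. Suppose that either*

*(i) $\rho\le c_0(1+L)^{-24}$, or*

*(ii) $B=2$ and $L\le4$.*

*Then $Z\succeq0$ and*

$$\prod_{i=1}^m\lambda_i(Z)\le\prod_{i=1}^m\lambda_i(W),\qquad m=1,\dots,p. \tag{3.3}$$

The proof is given in Appendix B. We have not optimized the exponent in (i).

Condition (i) does not otherwise involve $n$, $p$, $B$, or the conditioning of $W$. Since $\rho\le L$, it holds for all data once $L$ is below an absolute constant. It also allows any fixed value of $L$ when $B$ is large and $\max_b\|W_b\|/\|W\|$ is bounded. Condition (ii) contains the entire range $\rho\le2$ for two mini-batches.

Inequality (3.3) implies $\operatorname{Tr}f(Z)\le\operatorname{Tr}f(W)$ whenever $f$ is continuous and increasing on $[0,\infty)$ and $s\mapsto f(e^s)$ is convex [Bha97, Section II.3]. In particular, for all $q,t>0$,

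$$\operatorname{Tr}Z^q\le\operatorname{Tr}W^q,\qquad\det(I+tZ)\le\det(I+tW). \tag{3.4}$$

In contrast with Theorem 3.1, the distribution of the order now matters.

**Proposition 3.6 (Fixed order).** *For any $L_0,\rho_0>0$, there are data and a step size with $B=n$, $L\le L_0$, $\rho\le\rho_0$ and $W\succ0$ such that $\det Z_\mu>\det W$, where $\mu$ is concentrated on one permutation.*

The proof is given in Appendix B.4. The same $Z_\mu$ governs the mean dynamics when a fair coin chooses between that order and its reversal, so this amount of randomness does not suffice either.

### 3.3 Effects of batching

The *degrees of freedom* of the mean iterate are $\operatorname{df}_k:=\operatorname{Tr}\big(\partial(X\bar\beta_k)/\partial y\big)$. Let $\operatorname{df}^{\,\mathrm{full}}_k$ be the same quantity after $k$ full-batch steps of size $B\alpha$. By (A.1) below,

$$\operatorname{df}_k=\sum_i\big[1-(1-B\alpha\lambda_i(Z))^k\big],$$

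and likewise for $\operatorname{df}_k^{\,\mathrm{full}}$ with $W$ in place of $Z$. In Example 3.4 with $\alpha\le1/2$, we have $\operatorname{df}_k>\operatorname{df}_k^{\,\mathrm{full}}$ for all large $k$. A comparison does hold after averaging over epochs.

**Corollary 3.7.** *Suppose that $L\le2$ and that one of the conditions of Theorem 3.5 holds. Then for every $t\in(0,1)$,*

$$\sum_{k\ge1}\frac{t^k}{k}\operatorname{df}_k\le\sum_{k\ge1}\frac{t^k}{k}\operatorname{df}^{\,\mathrm{full}}_k .$$

*Proof.* By Theorem 3.1, the spectra of $B\alpha Z$ and $B\alpha W$ lie in $[0,2]$. For $z$ in this interval, $\sum_k\frac{t^k}k[1-(1-z)^k]=\log\big(1+\frac{tz}{1-t}\big)$. Sum over the eigenvalues and apply (3.4). ∎

Finally, we return to the proportional regime. Let $\nu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma$, and let $\lambda_+=(1+\sqrt\gamma)^2$ be its upper edge.

**Corollary 3.8.** *Let $X$ have i.i.d. standard Gaussian entries, with $p/n\to\gamma\in(0,\infty)$ and $B\ge2$ fixed. Put $\omega:=(B^{-1/2}+\sqrt\gamma)^2$, and let $\alpha=a/B$ with $0<a<2/\omega$. Then almost surely, for every increasing convex $f$ on $[0,\infty)$,*

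$$\limsup\frac1p\operatorname{Tr}f(Z)\le\int f\,d\nu_\gamma,\qquad \limsup\|Z\|\le\frac{\lambda_+}{1+\frac a2(\lambda_+-\omega)}<\lambda_+ .$$

*Proof.* Almost surely, the spectral distribution of $W$ converges to $\nu_\gamma$, $\|W\|\to\lambda_+$, and $\|W_b\|\to(1+\sqrt{B\gamma})^2$ [BS10, Chapters 3 and 5]. Hence $\rho\to a\omega<2$. Apply Theorem 3.1 and Proposition 3.3. ∎

## 4 Concluding remarks

For non-expansive mini-batch steps, shrinkage in the sense of weak majorization holds for every dataset and, after symmetrization, every order. Under the conditions of Theorem 3.5, random reshuffling also gives weak log-majorization, which a fixed order need not satisfy. We do not know whether (3.3) holds for all $\rho\le2$ when $B\ge3$, or whether the dependence on $L$ in condition (i) can be removed.

## Appendix A. Proofs for sums of eigenvalues

### A.1 An epoch as a triangular solve

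Set $V:=\sqrt{B\alpha/n}\,X$, with row blocks $V_b$, and let $A_b:=V_b^\top V_b=\alpha W_b$. Let $\mathcal D(\cdot)$ denote the block diagonal part of an $n\times n$ matrix, with one block for each mini-batch. Define

$$K:=VV^\top,\qquad D:=\mathcal D(K),\qquad J:=K-D,\qquad H:=I+J/2 .$$

Then $\|K\|=L$ and $\|D\|=\rho$. Let $J_\tau$ keep the block $J_{ba}$ if $a$ precedes $b$ in $\tau$, and set the other blocks to zero. Put

$$R_\tau:=(I+J_\tau)^{-1},\qquad M:=\mathbb E\,R_\tau .$$

Reversing $\tau$ transposes $R_\tau$, so $M=\mathbb E\operatorname{Sym}R_\tau$.

Let $\tilde y:=\sqrt{B\alpha/n}\,y$. In an epoch started at $\beta$, mini-batch $b$ adds $V_b^\top e_b$ to the parameter, where

$$e_b=\tilde y_b-V_b\Big(\beta+\sum_{a\text{ before }b}V_a^\top e_a\Big).$$

Thus $(I+J_\tau)e=\tilde y-V\beta$, and the epoch ends at $\beta+V^\top R_\tau(\tilde y-V\beta)$. Consequently,

$$I-\Phi_\tau=V^\top R_\tau V,\qquad B\alpha Z=V^\top MV,\qquad y-X\bar\beta_k=(I-KM)^k(y-X\beta_0). \tag{A.1}$$

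The definitions of $D$, $J$, $H$, $R_\tau$ and $M$ make sense for any partitioned positive semidefinite matrix $K$.

**Lemma A.1.** *Let $K\succeq0$ and $\|D\|\le\rho<2$, and put $T_\tau:=(J_\tau-J_\tau^\top)/2$. Then $\mathcal D(R_\tau)=I$, $\det R_\tau=1$, $\|R_\tau\|\le(1-\rho/2)^{-1}$, and*

$$0\prec\operatorname{Sym}R_\tau=R_\tau HR_\tau^\top=(H+T_\tau^\top H^{-1}T_\tau)^{-1}\preceq H^{-1}\preceq\Big(I+\frac{K-\rho I}{2}\Big)^{-1}.$$

*Proof.* In the order $\tau$, the matrix $R_\tau$ is block triangular with identity diagonal blocks. This gives the first two claims.

We have $R_\tau^{-1}=H+T_\tau$, where $T_\tau$ is skew-symmetric and $H\succeq I+(K-\rho I)/2\succeq(1-\rho/2)I$. This gives the norm bound. Finally, $R_\tau+R_\tau^\top=R_\tau(2H)R_\tau^\top$, and

$$(R_\tau HR_\tau^\top)^{-1}=(H-T_\tau)H^{-1}(H+T_\tau)=H+T_\tau^\top H^{-1}T_\tau\succeq H.\qquad∎$$

*Proof of Proposition 3.3.* By (A.1) and Lemma A.1, $B\alpha Z\preceq g(V^\top V)=g(B\alpha W)$, where $g(x)=x/(1+(x-\rho)/2)$. The function $g$ is increasing on $[0,\infty)$, so the claim follows from the monotonicity of eigenvalues. ∎

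### A.2 Proof of Theorem 3.1

By continuity in $\alpha$, we may assume that $\rho<2$. Lemma A.1 gives

$$0\preceq B\alpha Z_\mu\preceq V^\top H^{-1}V \tag{A.2}$$

for every $\mu$. Define

$$Y_b:=A_b(I-A_b/2)^{-1},\quad Y:=\sum_bY_b,\quad C_b:=(I+Y_b/2)^{-1},\quad C:=(I+Y/2)^{-1}.$$

Then $C_b=I-A_b/2$, $A_b=C_bY_b$, and $C\preceq C_b$. Since $H=(I-D/2)+VV^\top/2$ and $Y=V^\top(I-D/2)^{-1}V$, the Woodbury identity gives

$$V^\top H^{-1}V=CY=2(I-C).$$

The next step is the inequality of [AZ99] for the function $x\mapsto x/(1+x/2)$. Let $u_i$ be orthonormal eigenvectors of $C$ with eigenvalues $c_1\le\dots\le c_p$. Let $P$ project onto $u_1,\dots,u_m$, so that $\operatorname{Tr}(PCY)$ is the sum of the $m$ largest eigenvalues of $CY$.

Fix $b$, and let $v_j$ be common orthonormal eigenvectors of $C_b$ and $Y_b$, with eigenvalues $d_j$ and $z_j\ge0$ respectively. Then

$$\operatorname{Tr}\big(P(C_b-C)Y_b\big)=\sum_jz_j\sum_{i\le m}(d_j-c_i)(u_i^\top v_j)^2 .$$

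Each inner sum is nonnegative. If $d_j\ge c_m$, this holds term by term. If $d_j<c_m$, the omitted terms with $i>m$ are nonpositive, so the inner sum is at least the full sum $v_j^\top(C_b-C)v_j\ge0$.

Summing over $b$ yields $\operatorname{Tr}(PCY)\le\operatorname{Tr}(PV^\top V)\le\sum_{i\le m}\lambda_i(B\alpha W)$. Together with (A.2), this proves (3.1).

For (3.2), use $K=2H-(2I-D)$, $H^{-1}=I-\frac12J+\frac14JH^{-1}J$, and $\mathcal D(J)=0$ to obtain

$$\operatorname{Tr}K-\operatorname{Tr}(H^{-1}K)=\operatorname{Tr}\big((2I-D)(H^{-1}-I)\big)=\tfrac14\operatorname{Tr}\big((2I-D)JH^{-1}J\big)\ge\frac{2-\rho}{4+2L}\|J\|_F^2 .$$

Since $\|J\|_F^2=\alpha^2\sum_{a\ne b}\operatorname{Tr}(W_aW_b)$, dividing by $B\alpha$ completes the proof. ∎

## Appendix B. Proofs for products of eigenvalues

### B.1 A variational bound and the two-batch case

**Lemma B.1.** *Let $K\succ0$ and $G\succeq0$. For each $m$ up to their dimension, there is a matrix $Q$ with $m$ orthonormal columns such that, with $P=QQ^\top$,*

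$$\sum_{i\le m}\log\lambda_i(K^{1/2}GK^{1/2})\le\log\det(Q^\top GQ)+\operatorname{Tr}(P\log K).$$

*Proof.* Let $U$ contain the top $m$ orthonormal eigenvectors of $K^{1/2}GK^{1/2}$. Write $K^{1/2}U=QS$ with $Q^\top Q=I$ and $S$ square. Since $I=U^\top U=S^\top Q^\top K^{-1}QS$, the product of the top $m$ eigenvalues equals $\det(Q^\top GQ)/\det(Q^\top K^{-1}Q)$.

Rotate the columns $q_i$ of $Q$ so that $Q^\top K^{-1}Q$ is diagonal. By Jensen's inequality, $\log(q_i^\top K^{-1}q_i)\ge-q_i^\top(\log K)q_i$. Sum over $i$. ∎

*Proof of Theorem 3.5(ii).* Let $A:=A_1+A_2=2\alpha W$. All matrices involved vanish on the nullspace of $A$, so we may assume that $A\succ0$. Write $A_1-A_2=A^{1/2}EA^{1/2}$, where $E$ is symmetric and $\|E\|\le1$. By (2.1),

$$2\alpha Z=A-\tfrac14A^2+\tfrac14(A_1-A_2)^2=A^{1/2}GA^{1/2},\qquad G:=I-\tfrac14A+\tfrac14EAE.$$

Since $\|A\|\le4$, we have $G\succeq0$. Lemma B.1 and $\log x\le x-1$ give

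$$\sum_{i\le m}\log\lambda_i(2\alpha Z)\le\operatorname{Tr}\big(P(\log A-\tfrac14A)\big)+\tfrac14\operatorname{Tr}(PEAE).$$

The function $\log x-x/4$ is increasing on $(0,4]$, and $\lambda_i(EAE)\le\lambda_i(A)$. Hence the right side is at most $\sum_{i\le m}\log\lambda_i(A)$. ∎

### B.2 Averaging over the order

Define

$$\varphi(x):=\int_0^1e^{-ux}\,du,\qquad\Lambda:=\mathcal D(J^2),\qquad N:=J^2+\Lambda,$$

and write $\|v\|_A^2:=v^\top Av$. The next lemma shows that $M$ equals $\varphi(J)$ up to a block diagonal matrix and an error that is small relative to $N$. This is the only place where we use more than the invariance of the uniform distribution under reversal.

**Lemma B.2.** *Let $K\succeq0$, $\|K\|\le L$, $\|D\|\le\rho\le1$, and $\varepsilon:=\sqrt{L\rho}\le1$. Then $\|\Lambda\|\le\varepsilon^2$ and $M=\varphi(J)-\bar G+F$, where $\bar G$ is block diagonal and, for all $v,w$,*

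$$|w^\top\bar Gv|\le\|w\|_\Lambda\|v\|_\Lambda,\qquad|w^\top Fv|\le7\varepsilon\|w\|_N\|v\|_N .$$

*Proof.* First, $\Lambda=\mathcal D(K^2)-D^2\preceq LD\preceq\varepsilon^2I$.

For $u\in[0,1]$, let $R_\tau(u):=(I+uJ_\tau)^{-1}$ and $M(u):=\mathbb E\,R_\tau(u)$. Let $\Omega_0=I$. For $\ell\ge1$, let $\Omega_\ell$ be the sum, over sequences of distinct indices $b_0,\dots,b_\ell$, of the product $J_{b_\ell b_{\ell-1}}\cdots J_{b_1b_0}$ placed in block $(b_\ell,b_0)$. Such a sequence is increasing in the order $\tau$ with probability $1/(\ell+1)!$. Thus

$$M(u)=\sum_{\ell\ge0}\frac{(-u)^\ell}{(\ell+1)!}\,\Omega_\ell ,$$

where the sum is finite.

The matrix $J\Omega_{\ell-1}-\Omega_\ell$ collects the sequences in which $b_0,\dots,b_{\ell-1}$ are distinct and $b_\ell=b_i$ for some $i\le\ell-2$. The first $\ell$ indices are increasing in $\tau$ with probability $1/\ell!$. Splitting the product at $b_i$ therefore gives

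$$\frac{J\Omega_{\ell-1}-\Omega_\ell}{\ell!}=\mathbb E\sum_{i=0}^{\ell-2}\mathcal D\big(J_\tau^\top J_\tau^{\,\ell-1-i}\big)J_\tau^{\,i}.$$

Multiply by $(-u)^\ell$ and sum over $\ell\ge1$. With $G_\tau(u):=\mathcal D(J_\tau^\top R_\tau(u)J_\tau)$, we obtain

$$\frac{d}{du}\big(uM(u)\big)+J\,uM(u)=I-u^2\,\mathbb E\big[G_\tau(u)R_\tau(u)\big].$$

Solving this linear equation yields

$$M=\varphi(J)-\int_0^1u^2e^{-(1-u)J}\,\mathbb E\big[G_\tau(u)R_\tau(u)\big]\,du .$$

Suppressing the argument $u$, we may therefore take $\bar G:=\int_0^1u^2\,\mathbb E\,G_\tau\,du$ and

$$F:=-\int_0^1u^2\,\mathbb E\Big[G_\tau(R_\tau-I)+\big(e^{-(1-u)J}-I\big)G_\tau R_\tau\Big]du .$$

It remains to estimate these matrices. Lemma A.1, applied to $uK$, gives $\|R_\tau\|\le2$. Let $v^{(b)}$ be $v$ with all blocks except $b$ set to zero. Then $\|J_\tau v^{(b)}\|\le\|Jv^{(b)}\|$ and $\sum_b\|Jv^{(b)}\|^2=\|v\|_\Lambda^2$. By Cauchy–Schwarz,

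$$|w^\top G_\tau v|\le2\|w\|_\Lambda\|v\|_\Lambda, \tag{B.1}$$

which gives the bound on $\bar G$.

A given index comes after one other index with probability $1/2$, and after two others with probability $1/3$. Hence $\mathbb E\,J_\tau^\top J_\tau=J^2/3+\Lambda/6\preceq N$. Since $R_\tau-I=-uR_\tau J_\tau$, it follows that

$$\mathbb E\|(R_\tau-I)v\|_\Lambda\le2\varepsilon\|v\|_N,\qquad\mathbb E\|R_\tau v\|_\Lambda\le3\|v\|_N .$$

Also, $J\succeq-I$ implies $\|(e^{-(1-u)J}-I)w\|_\Lambda\le e\,\varepsilon\|Jw\|$. Inserting these bounds in (B.1) gives

$$|w^\top Fv|\le\tfrac13(4+6e)\,\varepsilon\|w\|_N\|v\|_N\le7\varepsilon\|w\|_N\|v\|_N.\qquad∎$$

### B.3 Proof of Theorem 3.5(i)

Positive semidefiniteness follows from Theorem 3.1. The nonzero eigenvalues of $B\alpha Z$ and $B\alpha W$ are those of $K^{1/2}MK^{1/2}$ and $K$ respectively. After replacing $L$ by $1+L$, it suffices to prove the following statement.

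*If $L\ge1$, $0<\rho\le c_0L^{-24}$, $K\succ0$, $\|K\|\le L$ and $\|D\|\le\rho$, then for every $m\le n$,*

$$\Delta:=\sum_{i\le m}\log\frac{\lambda_i(K^{1/2}MK^{1/2})}{\lambda_i(K)}\le0 .$$

The product inequality for singular $K$ then follows by applying this to $(1-t)K+t\rho I$ and letting $t\downarrow0$. We take $c_0\le1/8$, and write $\lesssim$ for inequalities up to absolute constants.

Let $c:=\lambda_m(K)$. If $c\ge\rho$, every term of $\Delta$ is nonpositive by Lemma A.1, as in Proposition 3.3. Assume therefore that $c<\rho$, and set

$$K_0:=K-cI,\qquad D_0:=D-cI.$$

Then $J=K_0-D_0$ and $\|D_0\|\le\rho$, and both $J$ and $K_0$ have spectrum in $[-\rho,L]$.

**Step 1: Reduction to a projection.** Let $(x_i,u_i)$ be the eigenpairs of $K_0$ in decreasing order, and let $P_*$ project onto $u_1,\dots,u_m$. For a function $f$ that has the sign of its argument, and any orthogonal projection $P$, define

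$$\sigma_f(P):=\operatorname{Tr}\big(f(K_0)(P_*-P)\big)=\sum_i|f(x_i)|\,\big|u_i^\top(P_*-P)u_i\big| .$$

This quantity is monotone in $|f|$. We write $\sigma$ when $f(x)=x$. Expanding the square shows that

$$\sigma(P)=\big\||K_0|^{1/2}(P-P_*)\big\|_F^2 . \tag{B.2}$$

From now on, let $P$ be the projection given by Lemma B.1 with $G=M$. We have $0\prec M\preceq2I$, and $\log x\le(x-1)-(x-1)^2/4$ on $(0,2]$. Setting $g(x):=\log(1+x/c)$ and $\delta:=\|P(M-I)P\|_F$, we get

$$\Delta\le\operatorname{Tr}\big(P(M-I)\big)-\tfrac14\delta^2-\sigma_g(P). \tag{B.3}$$

**Step 2: Random signs.** Let $\Theta$ be block diagonal with independent uniform blocks $\pm I$, so that $\mathbb E\,\Theta A\Theta=\mathcal D(A)$. In the rest of the proof, expectations are over $\Theta$, and $\|A\|_{2}:=(\mathbb E\|A\|_F^2)^{1/2}$. Define

$$P':=\Theta P\Theta,\quad s_0:=\sigma(P),\quad s_1:=\mathbb E\,\sigma(P'),\quad s:=s_0+s_1,\quad\mathcal T:=Ls+\|JP\|_F^2 .$$

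We will bound all error terms by small multiples of $\mathcal T$, and then absorb them into the negative terms.

Let $P_D$ project onto the positive eigenspace of $D_0$. It is block diagonal. The same expansion as in (B.2) gives

$$\big\||D_0|^{1/2}(P-P_D)\big\|_F^2=\operatorname{Tr}\big(D_0(P_D-P)\big)=\operatorname{Tr}(K_0P_D)-\mathbb E\operatorname{Tr}(K_0P')\le s_1 ,$$

because $\operatorname{Tr}(K_0P_D)\le\operatorname{Tr}(K_0P_*)$. This bound also holds with $P'$ in place of $P$, since $\Theta$ commutes with $D_0$ and $P_D$. Hence

$$\big\||K_0|^{1/2}(P-P')\big\|_2\le\sqrt{2s},\qquad\|D_0(P-P')\|_2\le2\sqrt{\rho s}. \tag{B.4}$$

In particular, $\|J(P-P')\|_2^2\lesssim Ls$. Since $\operatorname{Tr}(\Lambda P)=\operatorname{Tr}(\Lambda P')=\|JP'\|_2^2$, we obtain

$$\operatorname{Tr}(NP)+\mathbb E\operatorname{Tr}(NP')\lesssim\mathcal T. \tag{B.5}$$

Similarly, the commutator identity $[J,P]=[K_0,P-P_*]-[D_0,P-P_D]$ gives

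$$\|[J,P]\|_F^2\lesssim Ls. \tag{B.6}$$

Now $\mathcal D(M)=I$, and $\operatorname{Tr}((P-P')A)=0$ for every block diagonal $A$. By Lemma B.2 and (B.5),

$$\operatorname{Tr}\big(P(M-I)\big)=\mathbb E\operatorname{Tr}\big((P-P')M\big)\le\mathbb E\operatorname{Tr}\big((P-P')\varphi(J)\big)+O\big(\sqrt{L\rho}\,\mathcal T\big). \tag{B.7}$$

**Step 3: Replacing $J$ by $K_0$.** Let $q(x):=\varphi(x)-1+x/2$ and $\kappa:=1/(eL)$. The integral formula for $\varphi$ and its convexity give

$$|\varphi'(x)|\le1,\qquad0\le q(x)\le x^2/2,\qquad|1-\varphi(x)|\ge\kappa|x|\qquad(-1\le x\le L),$$

as well as $0\le q'\le1/2$ on $[0,\infty)$.

Put $\theta:=\rho^{1/3}$, so that $4\rho\le\theta\le1/2$, and define

$$q_0(x):=q(\min\{x,\theta\}),\qquad q_1:=q-q_0,\qquad h(x):=x/2-q_1(x).$$

Thus $h(x)=x/2$ for $x\le\theta$, and $h(x)=1-\varphi(x)+q(\theta)$ for $x\ge\theta$. The function $h$ has the sign of its argument, and

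$$\kappa|x|\le|h(x)|\le\tfrac12\min\{|x|,3\}\qquad(-1\le x\le L). \tag{B.8}$$

Up to a block diagonal matrix,

$$\varphi(J)=-h(K_0)+q_0(J)+\big(q_1(J)-q_1(K_0)\big).$$

We bound the contribution of each of these three terms to (B.7).

*First term.* Its contribution is $\sigma_h(P)-\mathbb E\,\sigma_h(P')\le\sigma_h(P)-\kappa s_1$.

*Second term.* Let $\psi(x):=\theta/\max\{x,\theta\}$, so that $q_0(x)\le\psi(x)^2x^2\le x^2$. Since $|K_0|\preceq J+3\rho I$, we have $\|\psi(J)|K_0|^{1/2}\|^2\le\theta+3\rho$. By (B.4),

$$\|\psi(J)J(P-P')\|_2\le\sqrt{2(\theta+3\rho)s}+2\sqrt{\rho s}\lesssim\sqrt{\theta s}.$$

Using $a^2-b^2\le2a(a-b)$ and the triangle inequality, the contribution is

$$\|q_0(J)^{1/2}P\|_F^2-\|q_0(J)^{1/2}P'\|_2^2\le2\|JP\|_F\,\|\psi(J)J(P-P')\|_2\lesssim\sqrt\theta\,\mathcal T .$$

*Third term.* Let $E$ project onto the eigenvectors of $K_0$ with eigenvalue greater than $\theta/2$, and let $r$ be its rank. We have

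$$\|E(I-P)\|_F^2\le\frac{2s_0}{\theta},\qquad\frac\theta2\|EP\|_F\le\|EK_0P\|_F\le\|JP\|_F+\rho\sqrt r .$$

Since $r=\|EP\|_F^2+\|E(I-P)\|_F^2$ and $\rho\le\theta/4$, these inequalities give $r\lesssim\mathcal T/\theta^2$.

By Weyl's inequality, $J$ has at most $r$ eigenvalues above $\theta$. So $q_1(K_0)-q_1(J)$ has rank at most $2r$. If $(z_j,v_j)$ are the eigenpairs of $J$, then

$$\big|u_i^\top\big(q_1(K_0)-q_1(J)\big)v_j\big|=|q_1(x_i)-q_1(z_j)|\,|u_i^\top v_j|\le\tfrac12|x_i-z_j|\,|u_i^\top v_j|=\tfrac12|u_i^\top D_0v_j| .$$

The left side vanishes unless $x_i>\theta$ or $z_j>\theta$. The squared Frobenius norm of $q_1(K_0)-q_1(J)$ is therefore at most $r\rho^2/2$, and its nuclear norm is at most $r\rho$. Since $\|P-P'\|\le1$, the contribution is at most $r\rho\lesssim\theta\mathcal T$.

Combining the three bounds with (B.7), and using $\sqrt{L\rho}\le\rho^{1/6}$, we get

$$\operatorname{Tr}\big(P(M-I)\big)\le\sigma_h(P)-\kappa s_1+O(\rho^{1/6}\mathcal T).$$

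Because $c\le1/8$, the increasing concave function $g$ satisfies $g(3)\ge3$ and $g'(0)\ge1$. Hence $|g(x)|\ge\min\{|x|,3\}$ for $x>-c$. By (B.8), $\sigma_g(P)\ge2\sigma_h(P)\ge\sigma_h(P)+\kappa s_0$. Thus (B.3) becomes

$$\Delta\le-\Big(\kappa s+\tfrac14\delta^2\Big)+O(\rho^{1/6}\mathcal T). \tag{B.9}$$

**Step 4: Absorbing the error.** We have $\|w\|_\Lambda\le\sqrt{L\rho}\,\|w\|$ and $\|w\|_N\le2L\|w\|$. So Lemma B.2 and (B.5) give

$$\|(M-\varphi(J))P\|_F\lesssim L\sqrt{L\rho\,\mathcal T}.$$

Computing entries in an eigenbasis of $J$ and using $|\varphi'|\le1$ gives $\|[\varphi(J),P]\|_F\le\|[J,P]\|_F$. Therefore, by (B.6),

$$\begin{aligned}\kappa\|JP\|_F&\le\|(I-\varphi(J))P\|_F\\&\le\delta+\|P(M-\varphi(J))P\|_F+\|(I-P)\varphi(J)P\|_F\\&\lesssim\delta+L\sqrt{L\rho\,\mathcal T}+\sqrt{Ls}.\end{aligned}$$

It follows that $\mathcal T\lesssim L^2\delta^2+L^3s+L^5\rho\,\mathcal T$. For small enough $c_0$, the last term can be moved to the left side, which leaves

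$$\mathcal T\lesssim L^4\Big(\kappa s+\tfrac14\delta^2\Big).$$

Since $\rho^{1/6}L^4\le c_0^{1/6}$, inequality (B.9) gives $\Delta\le0$ when $c_0$ is a sufficiently small absolute constant. ∎

### B.4 Proof of Proposition 3.6

Take $B=n$ and the order $\tau=(1,\dots,n)$. Let $v:=n^{-1/2}(1,\dots,1)^\top$, and define $C\in\mathbb R^{n\times3}$ by

$$C_{aj}:=\sqrt{2/n}\,\cos\big(\pi j(a-\tfrac12)/n\big).$$

For $n>3$, the columns of $C$ are orthonormal and orthogonal to $v$. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $C$. For $\lambda,t>0$, set

$$K:=\lambda vv^\top+tUU^\top,\qquad V:=K^{1/2}U .$$

Take $X=V$ and $\alpha=1$. Then $VV^\top=K$, $W\succ0$, $L=\lambda+t$, and $\rho\le\lambda/n+t$. Lemma A.1 and Jacobi's identity for complementary minors give

$$\frac{\det Z_\mu}{\det W}=\det\big(U^\top(\operatorname{Sym}R_\tau)U\big)=\det H\cdot\det\big(C^\top(H+T_\tau^\top H^{-1}T_\tau)C\big). \tag{B.10}$$

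The right side is continuous in $t$, so we evaluate it at $t=0$.

At $t=0$, we have $H=I+\frac\lambda2(vv^\top-I/n)$, and $(T_\tau)_{ab}=\frac{\lambda}{2n}\operatorname{sign}(a-b)$. Summing the cosines gives

$$(T_\tau C)_{aj}=\frac{\lambda}{2n}\cot\Big(\frac{\pi j}{2n}\Big)\sqrt{2/n}\,\sin\big(\pi j(a-\tfrac12)/n\big).$$

The three normalized sine vectors are orthonormal. Therefore, as $n\to\infty$,

$$C^\top T_\tau^\top T_\tau C\to\operatorname{diag}\Big(\frac{\lambda^2}{\pi^2j^2}\Big)_{j=1}^3,\qquad C^\top HC\to I,\qquad\det H\to\Big(1+\frac\lambda2\Big)e^{-\lambda/2}.$$

Since $H^{-1}\succeq(1+\lambda/2)^{-1}I$, the lower limit of (B.10) is at least

$$\Big(1+\frac\lambda2\Big)e^{-\lambda/2}\prod_{j=1}^3\Big(1+\frac{\lambda^2}{(1+\lambda/2)\pi^2j^2}\Big)=1+\Big(\frac{49}{36\pi^2}-\frac18\Big)\lambda^2+O(\lambda^3).$$

The coefficient of $\lambda^2$ is positive. Choose $\lambda<L_0$ small enough that this expression exceeds $1$, then $n$ large, and finally $t>0$ small. This gives $\det Z_\mu>\det W$ with $L\le L_0$ and $\rho\le\rho_0$. ∎
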